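# Publishing Exact Event Times with Perfect Pufferfish Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor can hide whether an event happened in a time window by publishing fake events beside the real ones. We ask how many are needed if the real timestamps are to appear unchanged. We use the Pufferfish model of Ding, Ghosh, Sarkar and Gao, where events form a Poisson process of known rate and the occupancy of each window is a separate secret. For any finite set of window lengths, we construct a mechanism that neither deletes nor moves an event and has privacy loss ε = 0 for windows at all positions. Its cost depends on the arithmetic of the lengths. If they span a space of dimension d over the rationals, and the longest window holds c′ events on average, then Θ(1 + 1/c′ᵈ) published events per real event are necessary and sufficient. The constants depend on the ratios of the lengths. For a bounded infinite set of lengths, no mechanism that keeps each event with a fixed positive probability has ε = 0.**

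## I. Introduction

Event logs often serve as evidence. A person who checked in at a venue may later want to point to the exact entry in a public log. The same log should not let an outsider confirm that somebody was present during a given five minutes. Perturbing timestamps defeats the first purpose, so the natural remedy is to mix real events with fake ones.

Ding, Ghosh, Sarkar and Gao [1] formalize this problem with Pufferfish privacy [2]. They protect windows whose expected number of events lies in a range $[c,c']$. Their mechanism inserts Poisson fake events and deletes real events at random, and they note that the survivors can be used for provenance. When $\varepsilon,c'\le1$, it publishes $\Theta(1/c)$ events per real event, but keeps only a $\Theta(\varepsilon)$ fraction of the real ones. At $\varepsilon=0$ it keeps none.

Some such loss may seem unavoidable. If a published timestamp might be real, the adversary's belief about a window ought to jump when the window slides past it. However, the jump can be cancelled by a second timestamp entering at the other end. This paper determines when all the jumps can be cancelled, and at what price.

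**Our Contributions.** We call the number of published events per real event the *overhead*. The *rank* of a set of window lengths is the dimension of its span over $\mathbb Q$. The table gives our results for $\varepsilon,c'\le1$, with the ratios of the lengths held fixed.

| Window lengths | Result | Privacy loss | Fraction kept | Overhead |
|---|---|---|---|---|
| Range $[c,c']$ | [1] | $\varepsilon$, for a one-bit observation | $\Theta(\varepsilon)$ | $\Theta(1/c)$ |
| One length | Theorems 1, 3 | $0$ | $1$ | $\Theta(1/c)$, optimal |
| Finitely many, rank $d$ | Theorems 1, 3 | $0$ | $1$ | $\Theta(1/c^d)$, optimal |
| Range with $c<c'$ | Theorems 1, 2 | $\varepsilon>0$ | $\rho$ | $\Theta(\rho/(\varepsilon c))$, optimal |

For one length, both the privacy loss and the deletions of [1] can thus be removed at the same order of overhead. The lengths $\{\Delta,2\Delta,\dots,10\Delta\}$ still cost $\Theta(1/c)$, while $\{\Delta,\sqrt2\Delta\}$ cost $\Theta(1/c^2)$. We also show that perfect privacy on a sparse stream requires publication to lag by the order of one mean inter-event time, and that this lag suffices.

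Section II gives the model, Section III the lower bounds, and Section IV the mechanisms.

## II. Statistical Privacy and Challenges in Publishing Exact Timestamps

### A. Pufferfish Privacy

The real events form a Poisson process $X$ of rate $\lambda$ on $\mathbb R$. The non-homogeneous model of [1] measures windows by their expected counts, so it reduces to constant rate by a change of time.

Fix a bounded set $L\subset(0,\infty)$, and put $c=\lambda\inf L$ and $c'=\lambda\sup L$. A *window* is an interval $[t,t+\ell)$ with $t\in\mathbb R$ and $\ell\in L$. A mechanism maps $X$ to a random locally finite set $Y\subset\mathbb R$.

**Definition 1.** *A mechanism is $\varepsilon$-Pufferfish private if, for every window $I$ and measurable set $\mathcal O$ of outputs, $P(Y\in\mathcal O\mid X\cap I=\emptyset)$ and $P(Y\in\mathcal O\mid X\cap I\ne\emptyset)$ are within a factor $e^\varepsilon$ of each other.*

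We call the case $\varepsilon=0$ *perfect privacy*. It means that $P(X\cap I=\emptyset\mid Y)=e^{-\lambda|I|}$ for every window $I$.

### B. Publishing Events by Deletion and Insertion

The mechanism of [1] deletes each event with probability $p=\frac1{c'}\ln(e^{-\varepsilon}(e^{c'}-1)+1)$. It inserts fake events at rate $\lambda_F=\frac\lambda c\ln(1+e^{-\varepsilon})$. Its privacy proof considers one bit of the output, namely whether $Y$ meets $I$. Given the whole output,
$$P(X\cap I=\emptyset\mid Y)=e^{-p\lambda|I|}\Big(\frac{\lambda_F}{\lambda_F+(1-p)\lambda}\Big)^{|Y\cap I|}.$$
For $p<1$ this is not bounded away from zero, so the guarantee does not extend to Definition 1. Our guarantees cover the whole output.

### C. Model

**Utility.** We use three measures.

- A mechanism has *retention* $\rho$ if $P(x\in Y\mid X)\ge\rho$ for every $x\in X$, almost surely.
- Its *overhead* is $\Gamma=\limsup_{T\to\infty}E|Y\cap[0,T]|/(\lambda T)$.
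- It has *lookahead* $\tau$ if, for every $t$, the pair $(Y\cap(-\infty,t],\,X\cap(-\infty,t+\tau])$ is independent of $X\cap(t+\tau,\infty)$. The log up to time $t$ can then be released at time $t+\tau$.

We do not optimize range counts, which are the main utility measure of [1]. For $p\ge1/2$, the prior mean $\lambda|Q|$ already estimates the count in a range $Q$ as well as the estimator of [1], whose mean squared error is at least $\lambda|Q|p/(1-p)$.

### D. Adversary Model

The adversary knows $\lambda$ and the mechanism and sees all of $Y$. It does not see the mechanism's coins. As in [1], its prior is the Poisson law and each window is a separate secret. We make no claim about joint statements on several windows, or about an adversary who already knows some real timestamps.

## III. Lower Bounds

Consider any conditional law of $X$. Let $V_\ell(t)$ be the probability that $[t,t+\ell)$ is empty. Let $A_\ell$ be the mean measure of the events whose gap to the right exceeds $\ell$, and define $B_\ell$ in the same way for the gap to the left. Consecutive events $x<x'$ leave the window empty exactly for $t\in(x,x'-\ell]$. Hence
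$$V_\ell(t')-V_\ell(t)=A_\ell([t,t'))-B_\ell([t+\ell,t'+\ell)),\qquad t<t'.\tag{1}$$
In this section we condition on $Y$, and $\mu$ denotes the conditional mean measure of all of $X$.

**Lemma 1.** *For an $\varepsilon$-Pufferfish private mechanism and $\ell\in L$, almost surely*
$$A_\ell\{y\}\le\mu\{y+\ell\}+2c'\sinh\varepsilon\quad\text{for all }y.$$

*Proof.* Let $\pi=1-e^{-\lambda\ell}\le c'$. By Bayes' rule, almost surely $1-V_\ell(t)\in[e^{-\varepsilon}\pi,e^\varepsilon\pi]$ for all rational $t$. Left continuity extends this to all $t$. By (1), the jump of $V_\ell$ at $y$ is $A_\ell\{y\}-B_\ell\{y+\ell\}$, and $B_\ell\le\mu$. □

**Theorem 1.** *Consider an $\varepsilon$-Pufferfish private mechanism with retention $\rho>0$.*

*(i) If $L$ is infinite, then $\varepsilon>0$ and $\Gamma\ge\rho e^{-c'}/(2c'\sinh\varepsilon)$.*

*(ii) If $\varepsilon=0$ and $L$ has rank $d$, then $\Gamma\ge\frac\rho2\big(\frac{\rho}{2dc'}\big)^d$.*

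*(iii) If $\varepsilon=0$, then any lookahead satisfies $\tau\ge\rho/\lambda-\inf L$.*

*Proof.* (i) Apply Lemma 1 to a countably infinite subset of $L$. Since $\mu$ is locally finite, the infimum of $\mu\{y+\ell\}$ over this subset is zero. Thus $A_{\sup L}\{y\}\le2c'\sinh\varepsilon$ for all $y$. On the other hand,
$$E\sum_{y\in Y\cap[0,T]}A_{\sup L}\{y\}\ge\rho\lambda Te^{-c'},$$
because the left side counts retained events whose right gap exceeds $\sup L$. Both claims follow.

(ii) Lemma 1 now gives
$$\mu\{y\}\le\mu\{y+\ell\}+(\mu-A_\ell)\{y\}.$$
The measure $E(\mu-A_\ell)$ has density $\lambda(1-e^{-\lambda\ell})\le\lambda^2\ell$. Let $g$ be a sum of elements of $L$. Iterate the inequality along its summands, sum over $y\in Y\cap[0,T]$, and take expectations:
$$\rho\lambda T\le E\sum_{y\in Y\cap[0,T]}\mu\{y\}\le E\sum_{y\in Y\cap[0,T]}\mu\{y+g\}+\lambda^2gT.\tag{2}$$

Choose $d$ rationally independent lengths. Let $g$ range over their $u^d$ distinct combinations with coefficients in $\{0,\dots,u-1\}$. Almost surely no two real events differ by an integer combination of these lengths. Therefore $\sum_g\mu\{y+g\}\le1$ for all $y$. Averaging (2) over $g$ gives
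$$\rho\le\Gamma u^{-d}+d(u-1)c'.$$
Take $u=\lfloor\rho/(2dc')\rfloor+1$.

(iii) Let $\ell\in L$ and $g=(\lfloor\tau/\ell\rfloor+1)\ell>\tau$. For each rational $t$, the Poisson process $X\cap(t+\tau,\infty)$ almost surely misses the independent countable set $(Y\cap(-\infty,t])+g$. Hence $X$ misses $Y+g$, and the last sum in (2) vanishes. This leaves $\rho\le\lambda g\le\lambda(\tau+\ell)$. □

## IV. Privacy Mechanisms

### A. Problem 1: Protecting a Range of Window Lengths

A simple mechanism matches Theorem 1(i). Suppose $\ell_{\min}=\inf L>0$.

**Mechanism 1:** Divide time into cells of length $h=\varepsilon\ell_{\min}/6$. Fill each empty cell with an independent Poisson sample of rate $\lambda$, conditioned to be nonempty. Publish each resulting event independently with probability $\rho$.

**Theorem 2.** *For $0<\varepsilon\le1$ and $0<c\le1$, Mechanism 1 is $\varepsilon$-Pufferfish private, with retention $\rho$ and overhead at most $7\rho/(\varepsilon c)$.*

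*Proof.* The filled stream is independent of which cells were occupied. So the posterior probability that a window of length $\ell$ is empty lies between $e^{-\lambda(\ell+2h)}$ and $e^{-\lambda(\ell-2h)}$. For $x\ge\ell_{\min}/2$, the log-odds $\ln(e^{\lambda x}-1)$ has derivative at most $\lambda+1/x\le3/\ell_{\min}$. The prior and posterior log-odds therefore differ by at most $\varepsilon$. The overhead is $\rho/(1-e^{-\lambda h})\le\rho(1+6/(\varepsilon c))$. □

### B. Problem 2: Protecting Finitely Many Window Lengths

**Theorem 3.** *Let $L=\{\ell_1<\dots<\ell_k\}$ have rank $d$. For every $\lambda>0$ there is a perfectly private mechanism with retention $1$, overhead at most $C(1+c'^{-d})$, and lookahead at most $C(\ell_k+1/\lambda)$. The constant $C$ depends only on the ratios of the lengths.*

By Theorem 1 and the trivial bound $\Gamma\ge1$, the overhead has optimal order. So does the lookahead when $c'\le1/2$. For one length, retention $1$ and any finite $\varepsilon$ already force $Y$ to meet every window, so $\Gamma\ge1/c$. In that case perfect privacy costs only a constant factor more than arbitrarily weak privacy.

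We build the joint law in reverse. We draw the candidate times $Y$ and then choose $X$ among them. Most candidates lie in long arithmetic progressions, so the two terms of (1) nearly cancel. A sparse set of events is reserved and placed so as to cancel the remainder. This is possible because an event with a close neighbor on one side contributes to only one of the two terms. Throughout, we must keep $X$ exactly Poisson.

**Reduction and notation.** It suffices to treat $\lambda\le\lambda_0(L)$. For larger $\lambda$, split $X$ at random into independent streams with rates in $[\lambda_0/2,\lambda_0]$. Run the mechanism on each and publish the union. Given all the outputs, the probabilities of an empty window multiply, so privacy remains perfect.

Let $G$ be the additive group generated by $L$. Fix a basis $e_1,\dots,e_d$ with $e_1>0$, and let $\|g\|$ be the $\ell^1$ norm in this basis. Put $\ell_0=0$ and $\ell_{k+1}=\infty$. Choose the time unit so that $e_1$ is an integer and all $\ell_j-\ell_{j-1}\ge5$.

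A gap has *class* $q$ if its length lies in $(\ell_q,\ell_{q+1}]$. An event has *type* $(p,q)$ if its left and right gaps have classes $p$ and $q$.

We choose a small constant $\theta\le1$, then a large integer $n$, and finally $\lambda_0$. Set
$$h=1/n,\qquad R=\lceil n/\lambda\rceil,\qquad\eta=\theta h\lambda^2,\qquad\eta'=(1-h)\eta.$$
*Cell* $i$ is $[ih,(i+1)h)$, *block* $b$ is $[bR,(b+1)R)$, and $J_i=[ih,ih+2)$. Constants in $O(\cdot)$ depend only on $L$, and not on $\theta$, $n$ or $\lambda$.

#### Step 1: Templates that produce one jump

For a finitely supported $w:G\times\{0,\dots,k\}^2\to[0,\infty)$ and $1\le j\le k$, define
$$\partial_jw(g)=\sum_{p}\sum_{q\ge j}w(g,p,q)-\sum_{p\ge j}\sum_qw(g+\ell_j,p,q).$$
By (1), this is the jump of $V_{\ell_j}$ at $g$ caused by events with these weights, positions and types.

**Lemma 2.** *For $1\le r\le k$ and $\sigma=\pm1$ there are such functions $w^{r\sigma}$ with*
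$$\partial_jw^{r\sigma}(g)=\sigma\,\mathbf 1\{j=r,\ g=0\}.\tag{3}$$
*Each has total weight $O(1)$, of which $O(\lambda)$ is on types with $p,q<k$. Their positions lie in a set $S\ni0$ of size $O(\log^{d-1}(1/\lambda))$, on which $|g|\le2\ell_k$ and $\|g\|=O(\log(1/\lambda))$.*

*Proof.* Choose $\beta>0$ such that $e^{-2\beta\ell_k}\ge2/3$ and $\beta\|x\|<x$ for every difference $x=\ell_j-\ell_i$ with $0\le i<j\le k$. Put
$$\psi(g)=e^{-\beta|g|-\beta^2\|g\|}\mathbf 1\{|g|\le2\ell_k\},\qquad v=(\psi-\lambda^2)_+,$$
and let $S$ be the support of $v$. Then $\sum v=O(1)$. The bounds on $S$ hold because the last $d-1$ coordinates of $g\in S$ leave $O(1)$ choices for the first. For each difference $x$ above,
$$v(g+x)\le v(g)\ \text{ if }g\ge0,\qquad v(g-x)\le v(g)\ \text{ if }g\le0.\tag{4}$$

For $0\le j\le k$ set
$$a_j(g)=\min(v(g),v(g+\ell_j)),\qquad b_j(g)=\min(v(g),v(g-\ell_j)).$$
Then $a_j(g)=b_j(g+\ell_j)$. Also $a_j\ge a_{j+1}$. Indeed, by (4), $a_j(g)=v(g)$ if $g+\ell_j\le0$, and $v(g+\ell_{j+1})\le v(g+\ell_j)$ otherwise. Symmetrically, $b_j\ge b_{j+1}$.

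Give each $z\in(0,v(g))$ the type
$$p=\max\{j:v(g)-z<b_j(g)\},\qquad q=\max\{j:z<a_j(g)\}.$$
Let $w(g,p,q)$ be the length of the set of $z$ with type $(p,q)$. The weight on $q\ge j$ is $a_j(g)$ and the weight on $p\ge j$ is $b_j(g)$. Hence $\partial_jw=0$.

The weight on $p,q<k$ is $(v-a_k-b_k)_+$. By (4), it vanishes when $|g|\ge\ell_k$. When $|g|<\ell_k$ we have $\psi(g\pm\ell_k)\ge\frac23\psi(g)$, so it is at most $(\lambda^2-\psi(g)/3)_+$. Its total is at most $\lambda^2|S|=O(\lambda)$.

Finally, $a_j(0)=\psi(\ell_j)-\lambda^2$ decreases strictly in $j$, with steps independent of $\lambda$. Fix $\beta'\in(0,1/4]$ smaller than these steps. Repeat the construction with $a_r(0)$ replaced by $a_r(0)+\sigma\beta'$. Monotonicity is preserved. At $g=0$, the weight on $p,q<k$ is at most $(\lambda^2-1/3+\beta')_+=0$. Dividing by $\beta'$ gives $w^{r\sigma}$. □

#### Step 2: Reserving events

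A *slot* is a tuple $s=(i,r,\sigma,g,p,q)$ with $i\in\mathbb Z$ and $w_s=w^{r\sigma}(g,p,q)>0$. It comes with the following intervals.

- Its *core* is $J_i+g$.
- Its *hull* consists of $2n+1$ consecutive cells, starting with the cell that contains the left end of the core.
- $Q_s$ is the hull extended by $2\lceil\ell_k\rceil$ on both sides.
- If $p<k$, it has a unit *anchor interval* at distance $\lceil\ell_p\rceil$ to the left of the hull. If $q<k$, it has one at distance $\lceil\ell_q\rceil$ to the right.

Let $\chi_s\in\{0,1,2\}$ be the number of anchor intervals.

Form an auxiliary marked Poisson process $X^\circ$ of rate $\lambda$ from independent parts. Each slot $s$ has *$s$-events*, uniform on its hull, with expected number $\eta w_s(2/\lambda)^{\chi_s}$. By Lemma 2, all slots together have constant intensity $n\eta\cdot O(1/\lambda)=O(\theta\lambda)$. Fix $\theta$ so that this is at most $\lambda/2$. Add *anchor events* at rate $\lambda/2$, and *plain events* to make up the rest. The *pattern* records the number of events with each mark in each cell.

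Let $\mathcal E_s$ be the event that both of the following hold.

1. There is exactly one $s$-event, and no event of any other slot whose hull meets $Q_s$.
2. Each anchor interval of $s$ holds exactly one anchor event, and $Q_s$ holds no further anchor or plain events.

In that case the $s$-event is *reserved*. It has type $(p,q)$ wherever it is placed in its hull and wherever its anchors are placed in their intervals. Moving it within its hull changes neither the order of the events nor the class of any gap. An event that is not reserved and is alone in its cell is *ordinary*.

Poisson probabilities give
$$P(\mathcal E_s)=\eta w_se^{-O(\lambda)}\le\eta w_s,\qquad P(\mathcal E_s\cap\mathcal E_{s'})\le\eta^2w_sw_{s'}\quad(s\ne s').\tag{5}$$
For the second bound, note that both events can occur only if the hulls are at least $2\lceil\ell_k\rceil$ apart. The anchor intervals are then disjoint.

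#### Step 3: Bounding the number of events privately

Each ordinary event will need its own progression of candidates. We therefore need a bound on the number $N_b$ of occupied cells in block $b$ that is safe to reveal. Let $K=50n\lceil\ell_k\rceil$.

**Lemma 3.** *For small $\lambda$, one can draw an integer $M_b\ge\max(N_b,1)$ from $N_b$ such that $E[N_b^j\mid M_b]=E[N_b^j]$ for $j\le K$, and $EM_b$ is bounded in terms of $n$ and $K$.*

*Proof.* The law $\pi$ of $N_b$ is binomial and tends to Poisson$(n)$ as $\lambda\to0$. So $\pi_m\le(2n)^m/m!$, and $\pi_0,\dots,\pi_K\ge2a$ for some $a=a(n,K)>0$.

Let $P_0,\dots,P_K$ be the Lagrange basis polynomials on $\{0,\dots,K\}$. For $m>K$ we have $|P_j(m)|\le m^K$, and the signed measure
$$\zeta_m=\delta_m-\sum_{j\le K}P_j(m)\delta_j$$
annihilates all polynomials of degree at most $K$.

Choose $K'\ge K$, independently of $\lambda$, with $\sum_{m>K'}m^K\pi_m\le a$. Then $\pi^\circ=\pi-\sum_{m>K'}\pi_m\zeta_m$ is a probability law on $\{0,\dots,K'\}$. It has mass at least $a$ at each of $0,\dots,K$.

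For $m>K'$, let $M_b=m$ with probability $m^K\pi_m/a$, and give $N_b$ the conditional law $\pi^\circ+am^{-K}\zeta_m$. Otherwise let $M_b=K'$ and use $\pi^\circ$. These laws have the required moments and supports, and their mixture is $\pi$. Finally, $EM_b\le K'+a^{-1}\sum_mm^{K+1}\pi_m$. □

Do this independently in every block, and write $M=(M_b)$. Then
$$\text{the pattern in any }K\text{ cells is independent of }M.\tag{6}$$
Indeed, given $N_b$, the probability that $j$ specified cells of block $b$ are all occupied is a polynomial of degree $j$ in $N_b$. So Lemma 3 and inclusion–exclusion give (6) for the occupancy indicators. Given these indicators, the contents of the cells are independent of each other and of $M$.

Call a reserved event *lonely* if no other reserved event has its hull within distance $3R$ of this event's hull. By (5), (6) and a union bound, slot $s$ has a lonely event with probability at least
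$$\eta w_s\big(1-O(\lambda)-O(Rn\eta)\big)=\eta w_s(1-O(n\lambda)),$$
conditionally on $M$. For small $\lambda$ this exceeds $(1+h/2)\eta'w_s$.

*Select* lonely events by independent coins, with biases depending on $s$ and $M$, so that this conditional probability becomes exactly $(1+h/2)\eta'w_s$. Make each selected event *active* with probability $2/(2+h)$, the fraction of the hull covered by the core. Thus
$$P(s\text{ has an active event}\mid M)=\eta'w_s.\tag{7}$$

#### Step 4: A nearly private placement

Let $G_R=\{m_2e_2+\dots+m_de_d:m_j\in\{0,\dots,R-1\}\}$, which is $\{0\}$ if $d=1$. A *comb* is the random measure
$$\kappa=\frac h{|G_R|}\sum_{g\in G_R}\sum_{i\in\mathbb Z}\delta_{U+g+ih},\qquad U\text{ uniform on }[0,h).$$
It gives each cell mass $h$, and its expectation is Lebesgue measure.

A *stock* consists of the following variables. Given $M$, they are independent of each other and of everything drawn so far.

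- For each $b$, a *family* of $M_{b-1}+M_b$ combs, for use in blocks $b-1$ and $b$.
- For each cell, a *spare cluster*: a Poisson sample of rate $\lambda$ conditioned to have at least two events.
- For each slot, two *spare points*: one uniform on the hull, and one uniform on the hull minus the core.
- For each $i$, a *cut point* $z_i$, uniform on $[ih,ih+1)$.
- For each $i$ and $1\le j\le k$, a *padding point* $y_{ij}\in J_i$, whose law is given in Step 5.

On cell $i$ put $\phi_b=(1-|ih/R-b|)_+$. Each ordinary event in that cell chooses family $b$ with probability $\phi_b$. The events choosing a family receive distinct combs through a uniformly random injection. Lemma 3 ensures that there are enough combs.

The *draft* made from a stock is the following set of events.

1. A cell with at least two events of $X^\circ$ is filled with its spare cluster.
2. An ordinary event is drawn from its comb, restricted to its cell and normalized.
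3. A reserved event that is not selected goes to its first spare point. One that is selected but not active goes to its second.
4. An active event is placed uniformly on its core.

Define the error
$$F_j(t)=P(\text{the draft misses }[t,t+\ell_j)\mid M,\text{stock})-e^{-\lambda\ell_j}.$$

**Lemma 4.** *The draft is a Poisson process of rate $\lambda$, and $E[F_j(t)\mid M]=0$.*

*Proof.* Condition on the pattern, $M$, the selections and the comb assignments. Distinct events and clusters use distinct stock variables. After averaging over the stock and the activation coins, they are therefore independent. Ordinary events are uniform on their cells, reserved events are uniform on their hulls, and clusters have the conditioned Poisson law.

The same law arises from $X^\circ$ by two resamplings. First resample the reserved events within their hulls. This preserves the marked law, because no $\mathcal E_s$ depends on the positions of slot events within their hulls. Then forget the marks, and resample each cell given whether it has zero, one or more events. This preserves the Poisson law.

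After the averaging, the probability of missing a given window is a function of the pattern in fewer than $K$ cells. So (6) gives the second claim. □

Call a random signed measure $\xi$ *small* if both of the following hold.

- Almost surely, $|\xi|([t,t+1])=O(h\lambda^2)$ for all $t$.
- The measure $E[\,|\xi|\mid M]$ has density $O(h\lambda^2)$.

**Lemma 5.** *$F_j$ is a left-continuous step function, its jump measure $dF_j$ is small, and $\sup|F_j|=O(h\lambda^2)$.*

*Proof.* Let $\bar\kappa=\sum_b\phi_b\bar\kappa_b$, where $\bar\kappa_b$ is the average comb of family $b$. Given the pattern, $M$ and the stock, an ordinary event has law $\bar\kappa/h$ on its cell.

A comb is invariant under translation by $e_1$. Modulo $e_1$, translation by $\ell_j$ changes an $O(1/R)$ fraction of $G_R$. It also changes each $\phi_b$ by $O(1/R)$. Hence $|\bar\kappa-\bar\kappa(\cdot+\ell_j)|$ has mass $O(1/R)$ on unit intervals and expected density $O(1/R)$.

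For one comb, $\kappa([t,t+\ell_j))$ is periodic in $t$, with average $\ell_j$ and variation $O(1/R)$ per period. Since $\lambda/R\le h\lambda^2$, we obtain
$$\lambda\big(\bar\kappa-\bar\kappa(\cdot+\ell_j)\big)\text{ is small},\qquad\lambda\big|\bar\kappa([t,t+\ell_j))-\ell_j\big|=O(h\lambda^2).\tag{8}$$

*The jumps.* Condition on $M$ and the stock, and split $A_{\ell_j}$ and $B_{\ell_j}$ into four contributions.

(a) By (7), active events contribute a constant multiple of Lebesgue measure to each. The two constants are equal, since $\sum_{\sigma,g}\partial_jw^{r\sigma}(g)=0$ by (3). Call this constant $\gamma$.

(b) A cell uses its cluster with probability at most $(\lambda h)^2$, by (6). Only one event of the cluster can contribute to each measure. The expected density of events in such cells is at most $h\lambda^2$. This contribution is small.

(c) By (5)–(7), slot $s$ has an inactive reserved event with probability at most $h\eta w_s$. The resulting mass on a unit interval is $O(nh\eta)=O(h\lambda^2)$. For the expected density, fix all coordinates of $s$ except $i$. Reserved events then have density $nP(\mathcal E_s)$, and active ones have density $n\eta'w_s$. The difference is at most $\eta w_s$. This contribution is also small.

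(d) Consider an ordinary event in cell $i$. Its right gap exceeds $\ell_j$ if all cells $i'$ with $0<(i'-i)h<\ell_j+h$ are empty in the pattern. It does not if a cell with $0<(i'-i)h\le\ell_j-h$ is occupied. Here we use that moving reserved events changes no class. The remaining case requires cell $i$ and one of at most two other cells to be occupied, which has probability at most $2(\lambda h)^2$.

By (6) and periodicity, ordinary events therefore contribute $\alpha\bar\kappa$ to $A_{\ell_j}$, for a constant $\alpha\le\lambda$, plus a measure bounded by $2h\lambda^2\bar\kappa$. The same holds for $B_{\ell_j}$ with a constant $\alpha'$.

Up to small measures, we have shown
$$A_{\ell_j}=\alpha\bar\kappa+\gamma\,dt,\qquad B_{\ell_j}=\alpha'\bar\kappa+\gamma\,dt.$$
Both have expectation $\lambda e^{-\lambda\ell_j}dt$ by Lemma 4. So $\alpha-\alpha'=O(h\lambda^2)$, and (1) and (8) show that $dF_j$ is small. The terms in (a) cancel exactly. All other terms are carried by locally finite sets, so $F_j$ is a step function.

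*The supremum.* Fix $I=[t,t+\ell_j)$. Make a second draft from a fresh stock, keeping the pattern, the selections, the activations and the positions of active events. Given $M$ and the first stock, it misses $I$ with probability $e^{-\lambda\ell_j}$.

We discard two cases. In the first, a cluster cell or the hull of an inactive reserved event meets $I$. In the second, a cell containing an endpoint of $I$ is occupied, and another event of $X^\circ$ lies within distance $4$ of $I$. Together they have conditional probability $O(h\lambda^2)$.

Outside these cases, the difference between the two emptiness indicators is minus the difference between the numbers of ordinary events in $I$. Both differences are always at most $2$ in absolute value. The second has expectation $\alpha_0(\bar\kappa(I)-\ell_j)$, where $\alpha_0\le\lambda$ is the rate of ordinary events. Now apply (8). □

#### Step 5: Cancelling the error

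Cut $F_j$ into pieces
$$F_{ij}=hF_j\mathbf 1_{(z_i,z_{i+n}]}.$$
For each residue of $i$ modulo $n$, these intervals tile the line. Hence $\sum_iF_{ij}=F_j$.

Write $F_{ij}(t)=D_{ij}((-\infty,t))$. The signed measure $D_{ij}$ is finitely supported in $J_i$ and has total mass zero. So its positive and negative parts $D_{ij}^\pm$ have a common mass $m_{ij}$.

The cut points are independent of $F_j$ given $M$, so Lemma 4 gives $E[D_{ij}\mid M]=0$. With Lemma 5, it follows that $E[D_{ij}^+\mid M]$ and $E[D_{ij}^-\mid M]$ have a common density $f_{ij}$, and that $m_{ij}$ and $f_{ij}$ are $O(h^2\lambda^2)$. Since $\eta'\ge\theta h\lambda^2/2$, we can now fix $n$ so that both are at most $\eta'/4$.

Give the padding point $y_{ij}$ the density $(\eta'/2-f_{ij})/(\eta'-\int f_{ij})$ on $J_i$. This is not circular, since $D_{ij}$ does not involve padding points. Define
$$\nu_{ij}^\pm=D_{ij}^\mp+(\eta'-m_{ij})\delta_{y_{ij}}.$$
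These are nonnegative measures of mass $\eta'$, and
$$\nu_{ij}^+-\nu_{ij}^-=-D_{ij},\qquad E[\nu_{ij}^\pm\mid M]=\tfrac{\eta'}2\,dt\ \text{ on }J_i.\tag{9}$$

These measures depend on the combs, so using them together with the same combs could spoil the Poisson law. We use two stocks and let each correct the other.

**Mechanism 2:** Given $M$, draw two independent stocks. Choose one by a secret fair coin. Form $X$ as the draft from the chosen stock, with one change. The active event of slot $(i,r,\sigma,g,p,q)$ is placed at $g+x$, where $x$ is drawn from the measure $\nu_{ir}^\sigma/\eta'$ of the *other* stock.

Let $Y$ contain the following points from both stocks: the atoms of each comb within its two blocks, all spare clusters and spare points, and the supports of all $\nu_{ij}^\pm$ translated by all $g\in S$. On input $X$, the mechanism publishes a sample from the conditional law of $Y$ given $X$.

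*Proof of Theorem 3.* We check the law of $X$ and privacy here, and the two costs in the utility analysis below. Clearly $X\subset Y$.

*The law of $X$.* Given $M$, the measure $\nu_{ij}^\pm$ depends only on stock variables used within distance $O(1)$ of $J_i$. A comb is used on an interval of length $2R$, and distinct active events have hulls at least $3R$ apart. So distinct active events use disjoint sets of variables. No other event uses their stock. By (9), after averaging over this stock, they are independent and uniform on their cores. Thus $X$ has the law of the draft, which is Poisson by Lemma 4.

*Privacy.* Condition on $M$, both stocks and the coin, and compare $X$ with the draft. A gap $(x,x')$ longer than $\ell_j$ contributes $\mathbf 1\{x<t\}-\mathbf 1\{x'-\ell_j<t\}$ to the emptiness indicator of $[t,t+\ell_j)$. Moving active events changes no class, so their effects add.

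For the stock that was not chosen, put
$$\Psi_{ir}^\sigma(t)=\big(\nu_{ir}^\sigma-\tfrac{\eta'}2\mathbf 1_{J_i}dx\big)((-\infty,t)).$$
By (7), (3) and (9), in that order, the probability of emptiness changes by the finite sum
$$\begin{aligned}
&\sum_sw_s\Big[\mathbf 1\{q\ge j\}\Psi_{ir}^\sigma(t-g)-\mathbf 1\{p\ge j\}\Psi_{ir}^\sigma(t-g+\ell_j)\Big]\\
&\quad=\sum_{i,r,\sigma,g}\partial_jw^{r\sigma}(g)\,\Psi_{ir}^\sigma(t-g)
=\sum_i\big(\Psi_{ij}^+(t)-\Psi_{ij}^-(t)\big)=-F_j(t),
\end{aligned}$$
where $F_j$ is the error of that stock. Writing $F_j^{(1)},F_j^{(2)}$ for the two errors and averaging over the coin gives
$$P\big(X\cap[t,t+\ell_j)=\emptyset\mid M,\text{stocks}\big)=e^{-\lambda\ell_j}+\tfrac12\big(F_j^{(1)}-F_j^{(2)}\big)(t)+\tfrac12\big(F_j^{(2)}-F_j^{(1)}\big)(t)=e^{-\lambda\ell_j}.$$
Since $Y$ is a function of $M$ and the stocks, privacy is perfect.

**Utility analysis: overhead.** The jumps of $F_j$ occur at comb atoms, at spare events, or at their translates by $-\ell_j$. So every point of $Y$ is a stock point translated by an element of $S-\{\ell_0,\dots,\ell_k\}$.

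The set $G_R+S-\{\ell_0,\dots,\ell_k\}$ has $O(R^{d-1})$ residues modulo $h$. Each comb therefore accounts for $O(nR^d)$ published points, and there are $4EM_b$ combs per $R$ time units on average. The other stock points number $O(n|S|)$ per time unit in expectation, and each accounts for $O(|S|)$ published points.

The publication rate is thus
$$O\big(nR^{d-1}EM_b+n|S|^2\big)\le C\lambda^{1-d}.$$
Dividing by $\lambda$ gives the overhead.

**Utility analysis: lookahead.** The conditional law of $Y$ given $X$ can be sampled locally.

1. Reverse the two resamplings in Lemma 4 to obtain the pattern. That is, resample the cells, draw independent marks, and resample the reserved events.
2. Draw $M$, the selections, the comb assignments and the fair coin as above. Given the pattern, they are independent of $X$. A selected event is active exactly when it lies in its core.
3. Each event or cluster of $X$ now uses its own finite set of stock variables. Draw that set from its conditional law given the event or cluster. Draw unused variables from their original laws given $M$.
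4. Form $Y$ from the stocks.

Each step uses data within distance $O(R)$. This includes the coin biases and padding densities, because the pairs consisting of a block's pattern and its $M_b$ are independent across blocks. The lookahead is therefore $O(R)\le C/\lambda$. □

## V. Related Work

The closest work is that of Ding et al. [1], from which we take the secrets, the prior and the provenance motivation. They also observe that Poisson superposition allows separate streams to be sanitized separately, which we use to reduce to small rates. They prove no lower bounds. We know of no earlier mechanism for their problem that combines perfect privacy with positive retention.

Dummy events are a standard tool for source anonymity in sensor networks. Shao et al. [3] study statistical anonymity with reduced latency, and Alomair et al. [4] introduce interval indistinguishability. Das et al. [5] bound the trade-off between bandwidth, latency and anonymity in communication protocols. Goldberg, Fanti and Shah [6] hide the batching of events using delays alone. Our problem requires unchanged timestamps and exact independence for a continuum of overlapping windows.

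Rassouli, Rosas and Gündüz [7] study outputs that are independent of each data sample separately. Their view of a mechanism as a decomposition of the prior into admissible posteriors underlies Section IV-B. For finitely many samples over finite alphabets, the decomposition is a linear program. Here the posteriors must be carried by locally finite sets while satisfying infinitely many constraints.

Three proof ideas are borrowed from other fields. The averaging in Theorem 1(ii) follows the Coulhon–Saloff-Coste argument for isoperimetry in groups [8], and the combs are built from the corresponding Følner sets. Lemma 3 uses the known link between moment matching and limited independence [9]. Reserving a small flexible part to make an approximate construction exact is the idea of the absorbing method [10].

## VI. Conclusion

For a Poisson stream and a bounded set of window lengths, perfect existence privacy is compatible with positive retention exactly when the set is finite. Every real timestamp can then be kept, and the rank of the lengths determines the optimal order of the overhead. The constants in our construction are large, and it relies on a known rate and real-valued timestamps. Finding practical constants, and determining the full trade-off for finite $L$ with $\varepsilon>0$, remain open.
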